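# A short proof that undominated 2-monotone outer approximations are exact on singletons and their complements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Montes, Miranda and Vicig showed that undominated 2-monotone outer approximations of a coherent lower probability on a finite space can be found by linear programming. They also showed that every undominated approximation agrees with the original model on singletons and their complements. We give a short, self-contained proof of these results. The second, whose original proof takes several pages, follows from one observation: a maximal supermodular minorant of a monotone set function is monotone. The same argument identifies the capacities on a finite space, coherent or not, for which this agreement holds.

**Keywords:** Coherent lower probabilities, 2-monotonicity, outer approximations, supermodularity, monotonization.

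## 1 Introduction

Coherent lower probabilities [14] describe partial knowledge of a probability measure through the bounds it imposes on events. Computing with them is much easier when they are 2-monotone. This makes it natural to replace a coherent model by a 2-monotone one that lies below it and cannot be raised any further.

Such *undominated outer approximations* were studied by Bronevich and Augustin [4]. Montes, Miranda and Vicig [11] obtained some of them by minimizing a distance due to Baroni and Vicig [2], and later considered how to choose among them [10]. The main structural result of [11] is its Proposition 2: on a finite space, every undominated outer approximation preserves the lower and upper probabilities of the singletons and of their complements.

The only published proof of this result that we know is the one in [11]. It builds an improved approximation by recursion over partitions, simplifies it through two inductions, and checks 2-monotonicity case by case. It then repeats these steps for upper probabilities.

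Our proof needs none of these steps. Coherence makes the original model increasing after one additive function is subtracted, and decreasing after another is subtracted. An undominated approximation inherits both properties, and evaluating them at the empty set and at the whole space gives the result. The inheritance rests on the classical monotonization of supermodular functions [1, 9, 13], which we verify in one line. Our contribution is the reduction to this operation.

Section 2 fixes the notation, and Section 3 presents the main result and its key lemma. Section 4 removes the assumption of coherence. Section 5 relates the argument to earlier work, and Section 6 concludes. All proofs are in the Appendix, and none relies on a result of [11].

## 2 Preliminary concepts

Throughout, $\mathcal X$ is a non-empty finite set with $n$ elements. A *set function* is a real function on its powerset $\mathcal P(\mathcal X)$, and set functions are compared pointwise. We call $f$ *increasing* if $A\subseteq B$ implies $f(A)\le f(B)$, and *decreasing* if $-f$ is increasing. It is *supermodular* if

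$$f(A)+f(B)\le f(A\cup B)+f(A\cap B)\qquad\forall A,B\subseteq\mathcal X. \tag{1}$$

An *additive* function, $m(A)=\sum_{x\in A}m(\{x\})$, satisfies (1) with equality. Hence adding or subtracting it preserves supermodularity.

A *capacity* is an increasing set function $\underline P$ with $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$. Its *conjugate* is $\overline P(A)=1-\underline P(A^c)$, and its *credal set* $\mathcal M(\underline P)$ consists of the probability measures $P\ge\underline P$.

**Definition 1.** *A capacity $\underline P$ is a* coherent lower probability *if $\underline P(A)=\min\{P(A):P\in\mathcal M(\underline P)\}$ for every event $A$. If it is also supermodular, it is called* 2-monotone. *The class of 2-monotone lower probabilities is denoted by $\mathcal C_2$.*

We use two standard facts, the first from [14, Section 2.7.4] and the second from [12]. For completeness, both are proved in the Appendix.

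- **(F1)** If $\underline P$ is coherent, then
$$\underline P(\{x\})\le\underline P(A\cup\{x\})-\underline P(A)\le\overline P(\{x\})\qquad\forall A\subseteq\mathcal X,\ x\notin A. \tag{2}$$
- **(F2)** Every supermodular $f\ge0$ with $f(\emptyset)=0$ and $f(\mathcal X)=1$ belongs to $\mathcal C_2$.

**Definition 2.** *An* outer approximation *of a capacity $\underline P$ is a $\underline Q\in\mathcal C_2$ with $\underline Q\le\underline P$. It is* undominated *if no other $\underline Q'\in\mathcal C_2$ satisfies $\underline Q\le\underline Q'\le\underline P$.*

For coherent models, pointwise order is reverse inclusion of credal sets, so this is the notion used in [11].

More generally, a supermodular $f\le h$ is a *maximal supermodular minorant* of a set function $h$ if no other supermodular $g$ satisfies $f\le g\le h$. A set function lying between two capacities is non-negative, vanishes at $\emptyset$ and equals 1 at $\mathcal X$. By (F2), therefore, **an undominated outer approximation of $\underline P$ is a maximal supermodular minorant of $\underline P$.**

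## 3 Undominated outer approximations

Following [2, 11], consider the problem

$$\min\Big\{d(\underline P,\underline Q)=\sum_{E\subseteq\mathcal X}\big(\underline P(E)-\underline Q(E)\big)\ :\ \underline Q\in\mathcal C_2,\ \underline Q\le\underline P\Big\}. \tag{LP}$$

For an event $A$, let (LP-$A$) be the same problem with the extra constraint $\underline Q(A)=\underline P(A)$. By (F2), both are linear programs in the values of $\underline Q$. In [11] they are written in terms of the Möbius inverse of $\underline Q$ [5], which is an invertible linear change of variables.

The first result covers Propositions 1, 3 and 4 of [11]. Its proof is essentially the one given there, and we include it to keep the account complete.

**Proposition 1.** *Let $\underline P$ be a capacity and $A$ an event. Problems (LP) and (LP-$A$) have optimal solutions, and each of these is an undominated outer approximation of $\underline P$. Moreover, $\underline P$ is the pointwise maximum of the optimal solutions of the problems (LP-$A$), $A\subseteq\mathcal X$.*

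The main result applies to every undominated outer approximation, whether or not it solves one of these programs.

**Theorem 2** ([11, Proposition 2])**.** *Let $\underline P$ be a coherent lower probability on $\mathcal P(\mathcal X)$, and let $\underline Q$ be an undominated outer approximation of $\underline P$ in $\mathcal C_2$. Then*

$$\underline Q(\{x\})=\underline P(\{x\})\quad\text{and}\quad\overline Q(\{x\})=\overline P(\{x\})\qquad\forall x\in\mathcal X.$$

*Consequently, $\underline Q(A)=\underline P(A)$ and $\overline Q(A)=\overline P(A)$ whenever $|A|=n-1$.*

We derive it from the following lemma.

**Lemma 3.** *Let $f$ be a maximal supermodular minorant of a set function $h$. If $h$ is increasing, so is $f$. If $h$ is decreasing, so is $f$.*

Each inequality in (2) says that $\underline P$ minus an additive function is monotone. Lemma 3 transfers this to $\underline Q$, and the two inequalities give the two equalities of the theorem.

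## 4 Approximations of arbitrary capacities

Coherence of $\underline P$ enters the proof of Theorem 2 only through (2). To see what happens without it, define for a capacity $\underline P$ and $x\in\mathcal X$

$$l_x=\min_{A\not\ni x}\big(\underline P(A\cup\{x\})-\underline P(A)\big),\qquad u_x=\max_{A\not\ni x}\big(\underline P(A\cup\{x\})-\underline P(A)\big).$$

**Proposition 4.** *Let $\underline P$ be a capacity on $\mathcal P(\mathcal X)$, and let $\mathcal U$ be the set of its undominated outer approximations in $\mathcal C_2$. For every $x\in\mathcal X$,*

$$\min_{\underline Q\in\mathcal U}\underline Q(\{x\})=l_x\qquad\text{and}\qquad\max_{\underline Q\in\mathcal U}\overline Q(\{x\})=u_x.$$

*Hence the conclusion of Theorem 2 holds for all $\underline Q\in\mathcal U$ if and only if $\underline P$ satisfies (2).*

Condition (2) is strictly weaker than coherence.

**Example 1.** *Let $n=5$, and let $\underline P$ take the values $0,0,\frac13,\frac23,\frac23,1$ on the events of cardinality $0,1,\dots,5$, respectively. Then $\underline P(\{x\})=0$, $\overline P(\{x\})=\frac13$, and every increment is $0$ or $\frac13$, so (2) holds. However, any probability measure has average $\frac35<\frac23$ over the three-element events, so $\mathcal M(\underline P)$ is empty.* ♦

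## 5 Comparison with other approaches

### 5.1 The original proof

After its two inductions, the proof in [11] arrives at the function equal to $\max\{\underline Q(A),\,c+\underline Q(A\setminus\{x\})\}$ when $x\in A$, and to $\underline Q(A)$ otherwise, where $c>0$. If $\delta_x$ is the point mass at $x$, this function is

$$c\,\delta_x(A)+\max_{B\subseteq A}\,(\underline Q-c\,\delta_x)(B).$$

Thus the idea of raising $\underline Q$ in this way is already in [11]. Once the additive term is separated, the partitions and inductions become unnecessary, and a single use of (1) replaces the case analysis. The statement for upper probabilities only requires reversing an inclusion.

### 5.2 Submodular optimization

It is well known that maximizing a supermodular function over subsets, or over supersets, preserves supermodularity. See Studený [13, Section 6.3.2] and, for the submodular versions, Bach [1, Propositions 19 and 20] and Lovász [9, Lemmas 3.14 and 3.15]. The related convolution with an additive function goes back to Edmonds [6]. Subtracting an additive function to obtain a monotone one is also a familiar device [3, Section 3].

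Theorem 2 could alternatively be deduced from the theorem that a non-empty intersection of a base polyhedron with a box is again a base polyhedron [7, 8]. One would intersect $\mathcal M(\underline Q)$ with the box $\prod_x[\underline P(\{x\}),\overline P(\{x\})]$. That route leaves the work to the intersection theorem, which requires both constructing a new supermodular function and identifying its polyhedron. Lemma 3 makes the identification unnecessary.

## 6 Conclusions

On a finite space, undominated 2-monotone outer approximations of a coherent lower probability are exact on singletons and their complements because maximal supermodular minorants inherit monotonicity. For a general capacity, the same reasoning shows that this exactness is equivalent to the bounds (2) on its increments. We have not addressed the questions raised in [11] of whether the set of undominated outer approximations is convex, or of how to enumerate it.

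## Appendix: Proofs

The new argument consists of the proofs of Lemma 3 and Theorem 2, which come first.

**Proof of Lemma 3.** Let $h$ be increasing, and put

$$g(A)=\max_{B\subseteq A}f(B).$$

Then $g$ is increasing and $f\le g$. Also $g\le h$, because $f(B)\le h(B)\le h(A)$ for $B\subseteq A$. Given events $A_1,A_2$, choose $B_i\subseteq A_i$ with $g(A_i)=f(B_i)$. Then

$$g(A_1)+g(A_2)=f(B_1)+f(B_2)\le f(B_1\cup B_2)+f(B_1\cap B_2)\le g(A_1\cup A_2)+g(A_1\cap A_2).$$

So $g$ is supermodular, and maximality gives $f=g$, which is increasing. If $h$ is decreasing, the same argument applies with $\supseteq$ in place of $\subseteq$. □

**Proof of Theorem 2.** Consider the additive functions

$$l(A)=\sum_{x\in A}\underline P(\{x\}),\qquad u(A)=\sum_{x\in A}\overline P(\{x\}).$$

By (2), $\underline P-l$ is increasing and $\underline P-u$ is decreasing. Since $\underline Q$ is a maximal supermodular minorant of $\underline P$, the functions $\underline Q-l$ and $\underline Q-u$ are maximal supermodular minorants of $\underline P-l$ and $\underline P-u$, respectively. By Lemma 3, $\underline Q-l$ is increasing and $\underline Q-u$ is decreasing.

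Comparing $\{x\}$ with $\emptyset$ in the first, and $\mathcal X$ with $\mathcal X\setminus\{x\}$ in the second, gives

$$\underline Q(\{x\})\ge l(\{x\})=\underline P(\{x\}),\qquad\overline Q(\{x\})=\underline Q(\mathcal X)-\underline Q(\mathcal X\setminus\{x\})\le u(\{x\})=\overline P(\{x\}).$$

The opposite inequalities follow from $\underline Q\le\underline P$. The statement for $|A|=n-1$ follows by conjugacy. □

**Proof of (F1).** Every $P\in\mathcal M(\underline P)$ satisfies

$$P(A)+\underline P(\{x\})\le P(A\cup\{x\})\le P(A)+\overline P(\{x\}).$$

Taking the minimum over $P$ in each term gives (2). □

**Proof of (F2).** This is the greedy argument of [6, 12]. Fix an event $A$ and enumerate $\mathcal X$ so that $A$ is one of the sets $X_k=\{x_1,\dots,x_k\}$, $0\le k\le n$. Define an additive $P$ by $P(\{x_k\})=f(X_k)-f(X_{k-1})$, so that $P(A)=f(A)$ and $P(\mathcal X)=1$.

For any event $B$ and any $x_k\in B$, applying (1) to $X_{k-1}$ and $B\cap X_k$ gives

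$$P(\{x_k\})\ge f(B\cap X_k)-f(B\cap X_{k-1}).$$

The right-hand side vanishes when $x_k\notin B$, so summing yields $P(B)\ge f(B)\ge0$. Thus $P$ is a probability measure that dominates $f$ and agrees with it at $A$. As $A$ was arbitrary, $f$ is a lower envelope of probability measures, and hence is coherent. □

**Proof of Proposition 1.** Since (LP) is (LP-$\emptyset$), it suffices to treat (LP-$A$). For any event $C$, the function $E\mapsto\mathbf 1[C\subseteq E]$ is supermodular. By (F2) and the monotonicity of $\underline P$, the function

$$E\mapsto\underline P(A)\,\mathbf 1[A\subseteq E]+(1-\underline P(A))\,\mathbf 1[\mathcal X\subseteq E]$$

is therefore feasible. The feasible region is a closed subset of $[0,1]^{\mathcal P(\mathcal X)}$, so the minimum is attained.

Let $\underline Q$ be optimal, and let $\underline Q'\in\mathcal C_2$ satisfy $\underline Q\le\underline Q'\le\underline P$. Then $\underline Q'$ is feasible, and $d(\underline P,\underline Q')<d(\underline P,\underline Q)$ unless $\underline Q'=\underline Q$. So $\underline Q$ is undominated. The last claim holds because each solution of (LP-$A$) lies below $\underline P$ and equals it at $A$. □

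**Proof of Proposition 4.** Take $l(A)=\sum_{x\in A}l_x$ and $u(A)=\sum_{x\in A}u_x$. By definition, $\underline P-l$ is increasing and $\underline P-u$ is decreasing. As in the proof of Theorem 2, every $\underline Q\in\mathcal U$ satisfies $\underline Q(\{x\})\ge l_x$ and $\overline Q(\{x\})\le u_x$.

To see that these bounds are attained, let $x\notin A$. Applying (1) to the pairs $A,\{x\}$ and $A\cup\{x\},\mathcal X\setminus\{x\}$ shows that every $\underline Q\in\mathcal C_2$ satisfies

$$\underline Q(\{x\})\le\underline Q(A\cup\{x\})-\underline Q(A)\le\overline Q(\{x\}).$$

If $A$ attains $l_x$, Proposition 1 provides $\underline Q\in\mathcal U$ with $\underline Q(A)=\underline P(A)$, and the left inequality gives $\underline Q(\{x\})\le l_x$. If $A$ attains $u_x$, it provides $\underline Q\in\mathcal U$ with $\underline Q(A\cup\{x\})=\underline P(A\cup\{x\})$, and the right inequality gives $\overline Q(\{x\})\ge u_x$.

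Finally, all $\underline Q\in\mathcal U$ satisfy $\underline Q(\{x\})\le\underline P(\{x\})$ and $\overline Q(\{x\})\ge\overline P(\{x\})$. Equality therefore holds for all of them, at every $x$, exactly when $l_x\ge\underline P(\{x\})$ and $u_x\le\overline P(\{x\})$ for every $x$. This is condition (2). □
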